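# How Many Healthy Nodes Can a Change of Traffic Make Look Anomalous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the false alarms that non-stationary traffic causes in node-level anomaly detection. The detector of Le Bars and Kalogeratos compares the volume of a node with its conditional expectation given the other nodes, and assumes that this conditional law survives changes of traffic. In a network that loses messages, the assumption holds at every node only if nothing observable changes. We determine the cost of its failure. Suppose that each node misses each message with probability at least $\varepsilon$, that each transmitter reaches at most $D$ nodes on average, and that the distribution of transmitters moves by $K$ in relative entropy. When $\varepsilon D$ is large compared with $1+K^2$, the worst-case total bias of the detector has order $\sqrt K D^{3/4}\varepsilon^{-1/4}$, with no dependence on the number of nodes. Every continuous reweighting of the residual has the same exponent $3/4$, with one exception: dividing by the conditional miss probability gives $\sqrt{KD/\varepsilon}$. Over a window of $n$ events, the worst-case number of misjudged healthy nodes is $\Theta(K^2n^2)$ for the original detector and $\Theta(Kn)$ after this correction.

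## I. Introduction

In a sensor network, a message is typically picked up by several base stations, and the binary vector that lists them is called its *fingerprint*. The volume recorded at a station can fall because the station is failing, or because the transmitters are elsewhere. To tell these causes apart, Le Bars and Kalogeratos [1] learn the probability $\eta_j$ that node $j$ receives a message, given which other nodes received it. An alarm is raised when the volume of $j$ is far from the sum of these probabilities. Their guarantee lets the law of the fingerprints change, provided that $\eta_j$ does not.

An operator, however, monitors all the nodes, and in a lossy network the functions $\eta_1,\dots,\eta_N$ together determine the law of the fingerprints. Any visible change of traffic therefore violates the hypothesis somewhere. Yet the method performs well in the simulations of [1], where the distribution of the transmitters is redrawn at every time step. This leads to our question: *how many healthy nodes can a change of traffic make look anomalous?*

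Without losses, a shift of one bit can fool the detector at every node. We show that any fixed positive loss rate makes the number of misjudged nodes bounded, whatever the size and geometry of the network. We find the exact order of this number and of the total bias. The latter grows as the power $3/4$ of the number of receivers per message.

We also show that the exponent $3/4$ is a property of the score. Dividing the residual $X^{(j)}-\eta_j$ by $1-\eta_j$, which needs no further learning, lowers it to $1/2$. No other continuous reweighting lowers it at all. The proof of this last fact is our main technical contribution. It builds a traffic with many hidden components, each of which is just at the point of being identifiable from one fingerprint.

## II. Related Work

The closest work is [1], from which we take the fingerprints, the conditional score and the latent-location mechanism of the simulations. Its theorem concerns one node whose conditional law is unchanged. Kulinski et al. [2] localize compromised sensors by testing this same invariance, and regression residuals remain in use for traffic anomalies [3]. That an anomaly contaminates the residuals of healthy sensors is known as smearing [4]. We know of no earlier bound on the number of nodes affected by a shift of the latent distribution.

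Our arguments draw on three bodies of work:

- *Conditional specifications.* That full conditionals determine a joint law goes back to Brook [5], and Proposition 1 is an instance. Our corrected residual is the discrete form of the point-process residual of Baddeley et al. [6]. Its representation as a posterior mean is of the same kind as Robbins' formula [7]. What is new is its characterization by robustness.
- *Mismatched estimation.* Verdú [8], Atar and Weissman [9], and recently Gorle and Weissman [10] express relative entropy as an integral of excess prediction loss over noise levels or observation budgets. Such averaged statements suggest a square-root bias for every residual. A network operates at a single noise level, and Theorem 2 shows that the suggestion is then false.
- *Boolean functions.* Our upper bound adapts the Margulis–Russo argument that bounds the total influence of a monotone function [11]. Our lower bound uses random families of sets of square-root size, as in Talagrand's random DNF [12], and multiplies many of them as in a product of experts [13].

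## III. Model Description and Methodology

### A. The model

A fingerprint is a vector $X\in\{0,1\}^N$. Its $j$-th coordinate is $X^{(j)}$, and $X^{(-j)}$ collects the others. Logarithms are natural.

**Definition 1** *(Lossy network).* Let $0<\varepsilon<1$. An $\varepsilon$-lossy network consists of a measurable space of *locations* and reception probabilities $p_j(\ell)\in[0,1-\varepsilon]$, $j=1,\dots,N$. A message sent from $\ell$ reaches the nodes independently with these probabilities. The *reach* of a set $A$ of nodes is $\sup_\ell\sum_{j\in A}p_j(\ell)$, which is at most $|A|$.

No regularity is asked of the $p_j$. A location may also encode transmission power, obstacles, or any other source of dependence between the nodes.

**Definition 2** *(Traffic shift).* A *traffic* is a distribution of locations. A *$K$-shift*, for $K>0$, is a training traffic $\pi$ together with a test traffic $\nu$ such that $\mathrm{KL}(\nu\|\pi)\le K$. We write $P$ and $Q$ for the corresponding laws of $(\ell,X)$.

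The $p_j$ are the same under $P$ and $Q$, so every node is healthy.

**Definition 3** *(Conditional probabilities and odds).* We set

$$\eta_j=P(X^{(j)}=1\mid X^{(-j)}),\qquad \lambda_j=\frac{\eta_j}{1-\eta_j},$$

and define $\eta_j^Q$ likewise under $Q$. The *drift* of node $j$ is $d_j=\mathbb E_Q|\eta^Q_j-\eta_j|$.

Since $\eta_j=\mathbb E_P[p_j(\ell)\mid X^{(-j)}]$, we have $\eta_j\le1-\varepsilon$.

**Assumption 1.** The test window consists of $n$ independent fingerprints $X_1,\dots,X_n$ drawn from $Q$, empty ones included. The functions $\eta_j$ are known, which corresponds to the limit of infinite training data taken in [1].

**Proposition 1.** *If $d_j=0$ for all $j$, then $X$ has the same law under $P$ and $Q$.*

*Proof.* Because of the losses, deleting a node from a possible fingerprint gives a possible fingerprint. Start from the empty fingerprint and add one node at a time. Equality of the odds shows that $Q(x)/P(x)$ is constant on the support of $P$. Since $Q\ll P$, the constant is $1$. ∎

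### B. Methodology

Define the **odds residual**

$$S_j=\frac{X^{(j)}-\eta_j}{1-\eta_j}=X^{(j)}-(1-X^{(j)})\lambda_j\ \in\ [1-1/\varepsilon,\,1].$$

Every function of $(X^{(j)},\eta_j)$ that is centered for each value of $\eta_j$ has the form $h(\eta_j)S_j$ for some *weight* $h$. Its **bias** is

$$b_j^h=\mathbb E_Q[h(\eta_j)S_j].$$

The weight $h(\eta)=1-\eta$ gives the **volume residual** $X^{(j)}-\eta_j$ of [1], whose bias we denote by $b_j^{\rm vol}$. The weight $h=1$ gives the bias $b_j^{\rm odds}$.

Fix $0<\delta<1/4$ and let $s=\sqrt{n\log(2/\delta)/2}$. We compare two tests:

- the **volume test** of [1] flags $j$ if $\big|\sum_i\big(X_i^{(j)}-\eta_j(X_i^{(-j)})\big)\big|>s$;
- the **odds test** flags $j$ if $\big|\sum_iS_j(X_i)\big|>s/\varepsilon$.

When $\nu=\pi$, Hoeffding's inequality shows that each test flags a given node with probability at most $\delta$. We call a healthy node **misjudged** if it is flagged with probability greater than $2\delta$.

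### C. Geometry-free bounds on the bias

**Theorem 1.** *Consider a $K$-shift in an $\varepsilon$-lossy network, and a set $A$ of nodes with reach at most $D$, where $\varepsilon D\ge\max(1,K^2)$. Then*

$$\sum_{j\in A}|b_j^{\rm odds}|\le2\sqrt{KD/\varepsilon},\tag{1}$$

*and every weight with $|h|\le1$ satisfies*

$$\sum_{j\in A}|b_j^h|\le28\sqrt K\,D^{3/4}\varepsilon^{-1/4}.\tag{2}$$

*The right-hand side of (2) also bounds $\sum_{j\in A}d_j$.*

*Outline of the proof.* All details are in the Appendix. The vector $(S_j)_j$ is the conditional expectation, given $X$, of a vector whose coordinates are independent and centered given $\ell$. It inherits their concentration, which gives (1). For (2), we bound each bias by a discrete derivative of the likelihood ratio $Q(x)/P(x)$, and control these derivatives by summation by parts.

The order of (1) is attained by the simple network of Sec. IV-B. The next result shows that (2) is sharp in all three parameters, for every non-constant continuous weight.

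**Theorem 2.** *Let $0<\varepsilon_0<1$, and let $h$ be continuous and non-constant on $[0,1-\varepsilon_0]$. There are $c,C>0$, depending only on $h$ and $\varepsilon_0$, with the following property. For all $\varepsilon\le\varepsilon_0$, $K>0$ and integers $D$ with $\varepsilon D\ge\max(C,K^2)$, there is an $\varepsilon$-lossy network with $\lfloor\varepsilon_0/\varepsilon\rfloor D$ nodes and reach at most $D$, and a $K$-shift in it, such that*

$$\Big|\sum_jb_j^h\Big|\ge c\sqrt K\,D^{3/4}\varepsilon^{-1/4}.$$

*For the volume residual, the sum can be taken negative.*

*Outline of the proof.* A location has $L\asymp\sqrt{\varepsilon D}$ components. Each component may silence a set of nodes chosen from a random catalogue. The catalogues are sized so that a typical fingerprint is compatible with a bounded number of entries of each. With constant probability, one more reception rules out such an entry, and this changes the conditional odds by a constant factor. A $K$-shift can tilt each component by about $\sqrt{K/L}$. For a non-constant weight, the resulting errors can be made to share one sign, and they add up to order $D\sqrt{K/L}$.

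***Remarks on Theorems 1 and 2.*** Taking $\varepsilon=\varepsilon_0$ gives a dichotomy. Among non-zero continuous weights, the constants have worst-case bias of order $D^{1/2}$, and all the others have order $D^{3/4}$. A bias of order $D$ requires $K$ of order at least $\varepsilon D$ for the odds residual, by (6) below. For the volume residual, $K$ of order $\sqrt{\varepsilon D}$ suffices. The negative sign in Theorem 2 means that the healthy nodes appear to lose messages, as a failing antenna would.

The correction does not cost local power. If the traffic is unchanged and node $j$ drops each message it receives with probability $\theta$, the likelihood ratio of a fingerprint is exactly $1-\theta S_j$. Thus $-\sum_iS_j(X_i)$ is the score statistic for this fault.

Theorem 1 also limits the smearing caused by real faults. Add to the location independent coins $c_j\sim\mathrm{Bernoulli}(1-\varepsilon/2)$, and use the reception probabilities $c_jp_j(\ell)/(1-\varepsilon/2)\le1-\varepsilon/2$. The law of the fingerprints is unchanged. Any decrease of $p_j(\cdot)$ is now a change in the conditional law of one coin, which costs at most $\log(2/\varepsilon)$ in relative entropy. With $k$ such faulty nodes, Theorem 1 therefore applies with parameters $(K+k\log(2/\varepsilon),\,2D,\,\varepsilon/2)$.

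### D. The number of misjudged nodes

**Theorem 3.** *Fix $\varepsilon$ and $\delta$, and suppose that $n\min(1,K)$ exceeds a sufficiently large constant. Over all $\varepsilon$-lossy networks, of any size, and all $K$-shifts, the largest number of misjudged nodes is*

$$\Theta(K^2n^2)\ \text{ for the volume test},\qquad\Theta(Kn)\ \text{ for the odds test}.$$

*All constants depend only on $\varepsilon$ and $\delta$. In the lower bounds, each of the nodes counted is flagged with probability at least $1-\delta/2$.*

*Outline of the proof.* The volume test misjudges only nodes whose drift is at least some $\tau\asymp n^{-1/2}$. Applying Theorem 1 to the set $A$ of these nodes gives $\tau|A|\lesssim\sqrt K|A|^{3/4}$. For the odds test, the bias replaces the drift and the exponent is $1/2$. The lower bounds come from Theorem 2 and Sec. IV-B.

## IV. Examples

### A. A network without losses

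Let $N=2k+1$. A location is a set of $k$ or $k+1$ nodes, and exactly those nodes receive the message. Let $\pi$ be uniform on all locations, and $\nu$ uniform on those of size $k$, so that $K=\log2$. Under $Q$, a receiving node has $\eta_j=1$ and a silent node has $\eta_j=1/2$. Hence $b_j^{\rm vol}=-(k+1)/(2N)<-1/4$ at every node. The loss assumption therefore cannot be removed.

### B. A shift that imitates a fault

Let $\ell\in\{0,1\}^N$ and $p_j(\ell)=(1-\varepsilon)\ell_j$. Take the $\ell_j$ independent, with mean $1-\varepsilon$ under $\pi$ and $(1-\theta)(1-\varepsilon)$ under $\nu$. Then $\eta_j=(1-\varepsilon)^2$. Bounding relative entropy by the $\chi^2$ divergence in each coordinate, we get

$$\mathrm{KL}(\nu\|\pi)\le\frac{N\theta^2}{\varepsilon},\qquad b_j^{\rm odds}=-\frac{\theta\eta_j}{1-\eta_j}\le-\frac{(1-\varepsilon)^2\theta}{2\varepsilon}.\tag{3}$$

With $N=D$ and $\theta=\sqrt{\varepsilon K/D}$, this attains (1) up to a factor $(1-\varepsilon)^2/4$.

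Here the test fingerprints have exactly the law that they would have if the traffic were unchanged and every node dropped a fraction $\theta$ of its messages. Any procedure that reliably flags such faults must therefore misjudge $\lfloor\varepsilon K/\theta^2\rfloor$ healthy nodes under some $K$-shift. At the sensitivity $\theta\asymp n^{-1/2}$, no procedure improves on the order $Kn$.

### C. Reweighted clusters

In the second simulation of [1], the transmitters come from ten clusters whose proportions are redrawn from a symmetric Dirichlet law. The average training traffic is the equal mixture, so every draw is a $K$-shift with $K=\log10$. Once an independent loss of rate $\varepsilon$ is added to that generator, our upper bounds apply to it for any number and placement of the stations.

## V. Conclusions

We have quantified how much non-stationarity conditional node-level detection tolerates when all nodes are monitored. Message losses alone make the number of misjudged nodes independent of the size of the network. In the worst case this number is quadratic in $Kn$ for the volume residual and linear for the odds residual. Up to scale, the latter is the only continuous reweighting with square-root bias.

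These results concern orders of growth, and the constants are not optimized. The extremal networks of Theorem 2 have exponentially many locations, so smaller biases may hold when reception decays smoothly with distance in the plane. The effect of a finite training stream is also left for future work.

## Appendix

We use the inequalities of Hoeffding, Bernstein and Pinsker in their standard forms [14]. We also use the variational bound $t\,\mathbb E_QY\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{tY}$.

### A. Preliminary identities

We identify a fingerprint with its set of nodes, and write $x+j$ and $x-j$ for insertion and deletion. The supports of $X$ under $P$ and $Q$ are closed under deletion. Let $w=d\nu/d\pi$. On the support of $P$, let

$$f(x)=Q(x)/P(x)=\mathbb E_P[w\mid X=x].$$

Put $\nabla_j\phi(x)=\phi(x)-\phi(x-j)$, which vanishes when $j\notin x$.

For $j\notin x$ we have $\lambda_j(x)=P(x+j)/P(x)$. Hence, for any function $u$ of $X^{(-j)}$,

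$$\mathbb E_Q[uS_j]=\sum_{x\not\ni j}u(x)\big(Q(x+j)-\lambda_j(x)Q(x)\big)=\mathbb E_P[u\,\nabla_jf],\tag{4}$$

where the sum runs over the support of $P$. Take $u=h(\eta_j)$ with $|h|\le1$, or $u=(1-\eta_j)\,\mathrm{sign}(\eta_j^Q-\eta_j)$. This shows that both $|b_j^h|$ and $d_j$ are at most $\mathbb E_P|\nabla_jf|$.

Next, let

$$Z_j=\frac{X^{(j)}-p_j(\ell)}{1-p_j(\ell)}.$$

Given $\ell$, the $Z_j$ are independent and centered, lie in $[1-1/\varepsilon,1]$, and have variances $p_j/(1-p_j)\le p_j/\varepsilon$. Moreover, for any real function $\phi$,

$$\mathbb E_P[Z_j\mid X]=S_j,\qquad\mathbb E_Q[Z_j\phi(X)]=\mathbb E_Q[\nabla_j\phi(X)].\tag{5}$$

In the first identity, both sides equal $1$ when $j\in X$. When $j\notin x$, integrate $\frac{p_j}{1-p_j}P(x\mid\ell)=P(x+j\mid\ell)$ against $\pi$. The second identity follows by conditioning on $(\ell,X^{(-j)})$.

### B. Proof of Theorem 1

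Put $V=D/\varepsilon$ and $\sigma=D^{3/4}\varepsilon^{-1/4}$. Then

$$\sigma^2=D\sqrt V,\qquad\sigma=(\varepsilon D)^{1/4}\sqrt V,\qquad1/\varepsilon\le\sqrt V.$$

Steps 1 and 2 hold for every $K$, provided that $\varepsilon D\ge1$.

*Step 1: the odds residual.* Let $a_j=\mathrm{sign}(b_j^{\rm odds})$. By (5), Jensen's inequality, and Bernstein's bound applied given $\ell$,

$$\log\mathbb E_Pe^{t\sum_Aa_jS_j}\le\log\mathbb E_Pe^{t\sum_Aa_jZ_j}\le\frac{Vt^2}{2(1-t/(3\varepsilon))},\qquad0<t<3\varepsilon.$$

The variational bound, optimized over $t$, gives

$$\sum_{j\in A}|b_j^{\rm odds}|\le\sqrt{2KV}+\frac K{3\varepsilon}.\tag{6}$$

Under the hypothesis of the theorem we have $K\le\varepsilon D$, and (1) follows.

For arbitrary real $a_j$, Hoeffding's lemma bounds the same logarithm, with the sum over all nodes, by $t^2\sum_ja_j^2/(8\varepsilon^2)$. Choosing $a_j=b_j^{\rm odds}$ gives, for later use,

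$$\sum_{j=1}^N(b_j^{\rm odds})^2\le\frac K{2\varepsilon^2}.\tag{7}$$

*Step 2: the derivatives of $f$.* Define

$$\Gamma(w)=\sum_{j\in A}\mathbb E_P|\nabla_jf|,\qquad I=\sum_{j\in A}\mathbb E_P\big(\nabla_j\sqrt f\big)^2,\qquad Z=\sum_{j\in A}Z_j.$$

It remains to prove $\Gamma(w)\le28\sqrt K\sigma$. From $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$, together with (4) and (5),

$$I\le\mathbb E_Q[Z\log f]-\sum_{j\in A}b_j^{\rm odds}.$$

Under $Q$, almost surely,

$$|\log f|\le\log^+w+\log^+(f/w)+\log^+(1/f).$$

Both $f/w$ and $1/f$ have $Q$-mean at most $1$. By Markov's inequality, each of the last two terms exceeds $t$ with probability at most $e^{-t}$, and so has second moment at most $2$. Also, $\mathbb E[Z^2\mid\ell]\le V$ and $\mathbb E_\nu\log^+w\le K+1/e$. We apply Cauchy–Schwarz, conditionally on $\ell$ for the first term, and then (6):

$$I\le\sqrt V\Big(K+\tfrac1e+2\sqrt2+\sqrt{2K}+\tfrac K3\Big)\le2(K+2)\sqrt V.$$

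The last step uses $\sqrt{2K}\le2K/3+3/4$.

Now $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt a\,|\sqrt a-\sqrt b|$, and $\sum_A\mathbb E_P[X^{(j)}f]=\sum_A\mathbb E_QX^{(j)}\le D$. Another application of Cauchy–Schwarz gives

$$\Gamma(w)\le I+2\sqrt{DI}\le2(K+2)\sqrt V+2\sqrt{2(K+2)}\,\sigma.\tag{8}$$

For $1\le K\le\sqrt{\varepsilon D}$, this is at most $(6+2\sqrt6)\sqrt K\sigma$, as required.

*Step 3: small shifts.* Let $K<1$. The functions $u_\pm=(w-1)_\pm/\sqrt K$ have the same $\pi$-mean $t$, and $t\le1/\sqrt2$ by Pinsker's inequality. So $w_\pm=1-t+u_\pm$ are probability densities with respect to $\pi$.

Let $\varphi(v)=(1+v)\log(1+v)-v$. The ratio $\varphi(v)/v^2=\int_0^1\frac{1-y}{1+yv}\,dy$ decreases in $v$, so $\varphi(u_\pm)\le\varphi(w-1)/K$. Since $\mathbb E_\pi\varphi(w-1)\le K$,

$$\mathbb E_\pi[w_\pm\log w_\pm]\le\mathbb E_\pi[(1+u_\pm)\log(1+u_\pm)]\le1+t\le2.$$

By (8) with $K=2$, we get $\Gamma(w_\pm)\le14\sigma$. Finally, $\Gamma$ is a seminorm that vanishes on constants, and $w-1=\sqrt K(w_+-w_-)$. Hence $\Gamma(w)\le28\sqrt K\sigma$. ∎

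### C. Proof of Theorem 2

*Step 1: constants.* Let $\bar y=(1-\varepsilon_0)/\varepsilon_0$, and put $H(y)=h(y/(1+y))$ on $[0,\bar y]$. After replacing $h$ by $-h$ if necessary, $H(y_1)<H(0)$ for some $y_1\in(0,\bar y)$. No replacement is needed for the volume residual. Let $y_0$ be the first point at which $H$ takes the value $H(y_1)$. Then

$$0<y_0<\bar y,\qquad H(y)>H(y_0)\ \text{ for }0\le y<y_0.\tag{9}$$

Consequently, the continuous function

$$\psi(a)=\frac{ae^{-a}}{1+a}\Big(H\Big(\frac{y_0a}{1+a}\Big)-H(y_0)\Big)$$

is positive on $(0,\infty)$. Let $\psi_0>0$ be its minimum over $|\log a|\le4/\sqrt{y_0\varepsilon_0}$.

Let $\omega$ be a concave, non-decreasing modulus of continuity of $H$. Fix $0<\beta\le1/2$ so small that

$$y_0e^{2\beta}\le\bar y,\qquad\omega_0:=\omega(16y_0\beta)\le\psi_0/24.$$

Take $C=\beta^{-2}$. All these constants depend only on $h$ and $\varepsilon_0$. Now set

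$$\kappa=\frac1{\sqrt{\varepsilon D}},\quad L=\Big\lfloor\frac\beta\kappa\Big\rfloor,\quad\gamma=\frac{\sqrt{K\kappa}}2,\quad q=\Big\lfloor\frac{\varepsilon_0}\varepsilon\Big\rfloor,\quad r=qy_0,\quad\rho=\frac r{1+r}.$$

Then $\kappa\le\beta$, $\ \beta/2\le L\kappa\le\beta$, $\ \gamma\le1/2$, $\ L\gamma^2\le K$, and $r\ge y_0\varepsilon_0/(2\varepsilon)$.

*Step 2: the network.* We first define a *core network* on the node set $[D]=\{1,\dots,D\}$. A location is a tuple $\ell=(\ell_1,\dots,\ell_L)$, in which each $\ell_m$ is either a subset $T\subseteq[D]$ or a symbol $*$. The reception odds are

$$r_j(\ell)=\frac{p_j(\ell)}{1-p_j(\ell)}=r\prod_{m=1}^Lu_j(\ell_m),\qquad u_j(*)=1,\quad u_j(T)=\frac{\mathbf 1\{j\notin T\}}{1-\kappa}.$$

They are at most $re^{2\beta}\le q\bar y\le(1-\varepsilon)/\varepsilon$, so the core network is $\varepsilon$-lossy.

The final network replaces each core node by $q$ copies. The location also selects one copy in each group, independently and uniformly under both traffics. The selected copy has reception probability $p_j(\ell)$, and the others have $0$. This network has reach at most $D$, and the splitting does not change the relative entropy between two traffics.

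A possible fingerprint lying over the core fingerprint $x$ has probability $P(x)q^{-|x|}$. So a copy has conditional odds $0$ if another copy in its group is active, and $\lambda_j/q$ otherwise, where $\lambda_j$ denotes the core odds. The weighted residuals of group $j$ therefore sum to $H(\lambda_j/q)S_j$. From now on we work in the core network, and study the total bias

$$B=\sum_{j=1}^D\mathbb E_Q[H(\lambda_j/q)S_j].$$

*Step 3: random traffics.* Put $M=(1-\kappa)^{-(D-1)\rho}$. For $m\le L$ and $T\subseteq[D]$, let $\xi_m(T)$ be independent Poisson variables with means $M\kappa^{|T|}(1-\kappa)^{D-|T|}$. We write $\mathbf E$ for the expectation over $\xi$. The count

$$\Lambda_m(x)=\sum_{T\cap x=\emptyset}\xi_m(T)$$

is Poisson with mean $a(x)=M(1-\kappa)^{|x|}$. Set $W_m(x)=\Lambda_m(x)/a(x)$.

For $0<\alpha<1$, give the location $\ell$ the mass

$$\tilde\pi_\alpha(\ell)=\prod_{j=1}^D\frac{1+r_j(\ell)}{1+r}\prod_{m=1}^Lc_m(\ell_m),\qquad c_m(*)=1-\alpha,\quad c_m(T)=\frac{\alpha\,\xi_m(T)}M.$$

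Let $\mu$ be the product $\mathrm{Bernoulli}(\rho)$ law on $\{0,1\}^D$. The first product above cancels the normalization of $P(x\mid\ell)$, so that

$$\tilde\pi_\alpha(\ell)P(x\mid\ell)=\mu(x)\prod_m\Big(c_m(\ell_m)\prod_{j\in x}u_j(\ell_m)\Big).$$

Summing over $\ell$ gives

$$\sum_\ell\tilde\pi_\alpha(\ell)P(x\mid\ell)=\mu(x)\prod_m\big(1-\alpha+\alpha W_m(x)\big).\tag{10}$$

In particular, the total mass $z_\alpha$ is positive and $\mathbf Ez_\alpha=1$. With $\alpha'=(1+\gamma)/2$ and $z'=z_{\alpha'}$, define

$$\pi=\tilde\pi_{1/2}/z_{1/2},\qquad\nu=\tilde\pi_{\alpha'}/z'.$$

Weighting the law of $\xi$ by $\tilde\pi_\alpha(\ell)$ gives a probability law for the pair $(\xi,\ell)$. Under it, the indicators $\mathbf 1\{\ell_m\ne*\}$ are independent $\mathrm{Bernoulli}(\alpha)$. To see this, expand the product in (10) and use that the $W_m(x)$ are independent with mean $1$.

The likelihood ratio between the laws with parameters $\alpha'$ and $1/2$ depends only on these indicators. Their relative entropy is therefore at most $L\gamma^2$. The chain rule gives

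$$\mathbf E[z'\,\mathrm{KL}(\nu\|\pi)]\le L\gamma^2\le K.\tag{11}$$

*Step 4: a formula for the bias.* Fix $j$ and $x\not\ni j$, and write

$$R_m=\frac{1+W_m(x+j)}{1+W_m(x)},\quad G_m=1-\alpha'+\alpha'W_m(x),\quad G_m^+=1-\alpha'+\alpha'W_m(x+j).$$

These triples are independent across $m$. By (10), $\lambda_j(x)=r\prod_mR_m$. Since $G_m=\alpha'(1+W_m(x))-\gamma$, and similarly for $G_m^+$, we have

$$G_m^+-R_mG_m=\gamma(R_m-1).\tag{12}$$

Using (10), then $\mu(x+j)=r\mu(x)$, and then telescoping with (12), we obtain

$$\begin{aligned}z'\big(Q(x+j)-\lambda_j(x)Q(x)\big)&=\mu(x+j)\Big(\prod_mG_m^+-\prod_mR_mG_m\Big)\\&=\gamma\,\mu(x+j)\sum_mU_m(R_m-1),\end{aligned}$$

where $U_m=\prod_{i<m}G_i^+\prod_{i>m}R_iG_i\ge0$. Put $Y_m=\prod_{i\ne m}R_i$. By (4),

$$\mathbf E[z'B]=\gamma\sum_j\sum_{x\not\ni j}\mu(x+j)\sum_m\Delta_m,\qquad\Delta_m=\mathbf E\big[U_m(R_m-1)H(y_0R_mY_m)\big].\tag{13}$$

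*Step 5: the estimate of $\Delta_m$.* Given $\Lambda_m(x)$, the variable $\Lambda_m(x+j)$ is $\mathrm{Binomial}(\Lambda_m(x),1-\kappa)$. Hence

$$\mathbf E[R_m\mid\Lambda_m(x)]=1,\qquad0<R_m\le\frac1{1-\kappa}\le1+2\kappa.$$

It follows that $\mathbf E|R_m-1|\le4\kappa$ and $\mathbf EU_m=1$. It also follows that every argument of $H$ below lies in $[0,y_0e^{2\beta}]\subseteq[0,\bar y]$.

The conditional Jensen inequality gives $\mathbf E[R_i^2G_i]\ge1$. By (12),

$$\mathbf E[R_iG_i^+]=\mathbf E[R_i^2G_i]+\gamma\,\mathrm{Var}(R_i)\ge1.$$

Thus $\mathbf E[U_mY_m]\ge1$. Since $Y_m\le e^{2\beta}$ and $|Y-1|=2(Y-1)_+-(Y-1)$, we get

$$\mathbf E\big[U_m|Y_m-1|\big]\le2(e^{2\beta}-1)\le8\beta.$$

The pair $(U_m,Y_m)$ is independent of $R_m$, and $R_m\le2$. By the concavity of $\omega$,

$$\big|\Delta_m-\mathbf E[(R_m-1)H(y_0R_m)]\big|\le\mathbf E|R_m-1|\cdot\mathbf E\big[U_m\,\omega(2y_0|Y_m-1|)\big]\le4\kappa\omega_0.$$

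Because $\mathbf ER_m=1$,

$$\mathbf E[(R_m-1)H(y_0R_m)]=\mathbf E\big[(R_m-1)\big(H(y_0R_m)-H(y_0)\big)\big].$$

When $R_m\ge1$, the integrand on the right is at most $2\kappa\omega_0$. When $R_m<1$, it is negative by (9).

Consider in particular the event $\{\Lambda_m(x)=1,\ \Lambda_m(x+j)=0\}$, and write $a=a(x)$. This event has probability $\kappa ae^{-a}$, and on it $R_m=a/(1+a)$. Its contribution is exactly $-\kappa\psi(a)$. Altogether,

$$\Delta_m\le\kappa\big(6\omega_0-\psi(a(x))\big).\tag{14}$$

*Step 6: averaging over $x$.* The weights $\mu(x+j)/\rho$, for $x\not\ni j$, form a probability law under which $|x|\sim\mathrm{Binomial}(D-1,\rho)$. Under this law,

$$\log a(x)=\big(|x|-(D-1)\rho\big)\log(1-\kappa)$$

has second moment at most $4\kappa^2D/r\le8/(y_0\varepsilon_0)$. By Chebyshev's inequality, $\psi(a(x))\ge\psi_0$ with probability at least $1/2$. Combining (13) and (14),

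$$\mathbf E[z'B]\le\gamma D\rho L\kappa\Big(\frac{\psi_0}4-\frac{\psi_0}2\Big)\le-b,\qquad b:=\frac{y_0}{1+y_0}\cdot\frac{\beta\psi_0}8\,\gamma D.\tag{15}$$

*Step 7: choosing a realization.* Weighting the law of $\xi$ by $z'$ gives a probability law. By (11) and (15), the quantity $-B-\frac b2\big(1+\mathrm{KL}(\nu\|\pi)/K\big)$ has non-negative mean under it. Fix a realization of $\xi$ at which this quantity is non-negative.

If $\mathrm{KL}(\nu\|\pi)\le K$, we have a $K$-shift with $B\le-b/2$. Otherwise, replace $\nu$ by $(1-t)\pi+t\nu$, with $t=K/\mathrm{KL}(\nu\|\pi)$. By convexity, this is a $K$-shift. The residuals are centered under $P$, so $B$ is multiplied by $t$, and again $B\le-b/2$.

Since $\gamma D=\frac12\sqrt KD^{3/4}\varepsilon^{-1/4}$, the theorem follows. ∎

### D. Proof of Theorem 3

Let $s'=\sqrt{n\log(4/(3\delta))/2}$. Then $s-s'=c_\delta\sqrt n$ with $c_\delta>0$, and $2e^{-2s'^2/n}=3\delta/2$.

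*Upper bound for the volume test.* Given all the $X_i^{(-j)}$, the $X_i^{(j)}$ are independent with means $\eta_j^Q(X_i^{(-j)})$. Apply Hoeffding's inequality to $\sum_i(X_i^{(j)}-\eta_j^Q)$ at level $s'$, and Markov's inequality to $\sum_i|\eta_j^Q-\eta_j|$ at level $s-s'$. Node $j$ is then flagged with probability at most $3\delta/2+\sqrt n\,d_j/c_\delta$.

All misjudged nodes thus lie in $A=\{j:d_j\ge\tau\}$, where $\tau=\delta c_\delta/(2\sqrt n)$. Either $|A|<\max(1,K^2)/\varepsilon$, or Theorem 1 applies with $D=|A|$ and gives $|A|\le28^4K^2/(\varepsilon\tau^4)$. In both cases $|A|=O(K^2n^2)$.

*Lower bound for the volume test.* Apply Theorem 2 with $\varepsilon_0=\varepsilon$. Whenever $N/\max(1,K^2)$ is large, it gives a network of $N$ nodes and a $K$-shift with

$$\sum_jb_j^{\rm vol}\le-2c_1\sqrt KN^{3/4},$$

where $c_1>0$ depends only on $\varepsilon$. Take $N=\lfloor(c_1n/(3s))^4K^2\rfloor\asymp K^2n^2$. This choice is admissible because $n\min(1,K)$ is large.

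Let $A=\{j:b_j^{\rm vol}\le-c_1\sqrt KN^{-1/4}\}$. Then $\sum_A|b_j^{\rm vol}|\ge c_1\sqrt KN^{3/4}$. Theorem 1, applied with $D=\max\{|A|,\ \max(1,K^2)/\varepsilon\}$, forces $D\ge c_2N$ for some $c_2>0$ depending only on $\varepsilon$. The second term of the maximum is smaller than $c_2N$ when $n\min(1,K)$ is large, so $|A|\ge c_2N$.

Each $j\in A$ has $nb_j^{\rm vol}\le-3s$, and its residuals lie in $[-1,1]$. By Hoeffding's inequality, it escapes being flagged with probability at most $e^{-2s^2/n}=\delta/2$.

*The odds test.* The variable $S_j$ ranges over an interval of length $1/\varepsilon$. By Hoeffding's inequality, a node with $|b_j^{\rm odds}|\le c_\delta/(\varepsilon\sqrt n)$ is flagged with probability at most $3\delta/2$. By (7), there are at most $Kn/(2c_\delta^2)$ other nodes.

Conversely, take the network of Sec. IV-B with $\theta=4s/((1-\varepsilon)^2n)$, which is below $1$ for large $n$, and $N=\lfloor\varepsilon K/\theta^2\rfloor\asymp Kn$. By (3), this is a $K$-shift with $nb_j^{\rm odds}\le-2s/\varepsilon$ for every $j$. Hoeffding's inequality shows that each node is flagged with probability at least $1-\delta/2$. ∎
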